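\documentclass[10pt]{article}

\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\rj}{\mathrm{j}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\ejth}{\e^{\rj\theta}}
\newcommand{\emjth}{\e^{-\rj\theta}}
\newcommand{\dth}{\,d\theta}
\newcommand{\eps}{\epsilon}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\imag}{Im}

\allowdisplaybreaks

\begin{document}

\title{A short proof of the logarithm formula for\\
frequency truncated integrals of descriptor systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Shekhawat expressed the integral of $(\ejth E-A)^{-1}$ over a frequency band
$[\theta_1,\theta_2]\subset(-\pi,\pi)$ through the principal matrix logarithm,
for every regular pencil $(A,E)$ with no eigenvalue on the corresponding arc of
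the unit circle. This paper gives a short proof of that theorem, including the
case where both $A$ and $E$ are singular. The proof consists of one application
of the product rule, the classical integral for the logarithm along a straight
line, which is also proved here, and a continuity argument. Formulas without
limits, for the integral and for the frequency truncated system norm, are
obtained as consequences.
\end{abstract}

\section{Introduction}

Let $\mathcal{G}$ be a discrete-time system with transfer function
$G(z)=C(zI-A)^{-1}B$, where $A$, $B$ and $C$ are real matrices. Its frequency
truncated norm on a band $[\theta_1,\theta_2]$ is given by
\begin{align}\label{eq:norm}
\|\mathcal{G}\|^2_{[\theta_1,\theta_2]}
 :=\frac{1}{2\pi}\tr\int_{\theta_1}^{\theta_2}G(\ejth)^*G(\ejth)\dth .
\end{align}
Quantities of this kind describe the error of optimal multirate filter banks
\cite{tsat}. Their evaluation can be reduced to that of
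\begin{align}\label{eq:X}
X:=\int_{\theta_1}^{\theta_2}K(\ejth)\dth,\qquad K(z):=(zE-A)^{-1},
\end{align}
for a suitable pair of square matrices, again written $A$ and $E$, both of which
may be singular. The same integral occurs in model reduction on a limited
frequency range \cite{horta,wang}.

In continuous time, expressions for such integrals in terms of the matrix
logarithm are given in \cite{gawronski,meinsma}. Stable discrete-time systems
with invertible $A$ are treated in \cite[Theorem 3.8]{peter}. The general
discrete-time result is due to Shekhawat \cite[Theorem 3.1]{shek}. It evaluates
\eqref{eq:X} for $\theta_1,\theta_2\in(-\pi,\pi)$ and any real regular pencil
$(A,E)$ with no eigenvalue on the arc of integration.

The proof in \cite{shek}, which is the only earlier one known to us, works with
functions of a single matrix. Given an invertible combination $\alpha E+\beta A$,
this matrix is $A(\alpha E+\beta A)^{-1}$ if $\alpha\neq0$ and $EA^{-1}$ if
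$\alpha=0$. Each case has its own scalar anti-derivative. An appendix establishes
their analyticity, which takes further case distinctions and the removal of a
singularity. A theorem on parameter-dependent matrix functions
\cite[Theorem 6.2.27]{horn} then transfers the scalar identities to matrices, and
the Fr\'echet derivative supplies the limit that appears in the statement.

The proof in this paper needs none of these steps. It computes $AX$ instead of
$X$. The integrand $\rj AK(\ejth)$ is the logarithmic derivative of
$E-\emjth A$, and a scalar multiple of this matrix moves along a straight line.
Along a straight line, the integral of the logarithmic derivative is the
principal logarithm. The last fact is a classical formula of Richter
\cite{richter}. The scalar multiple comes from the half-angle substitution of
\cite{shek}, and the resulting factorization appears there as equation (11),
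where it is used after the main theorem to rewrite the answer. The contribution
of this paper is the observation that differentiating this factorization proves
the theorem itself.

Section~\ref{sec:line} proves Richter's formula. Section~\ref{sec:gen} proves the
main theorem, and then deduces a version for arcs through $-1$ and the formula of
\cite{shek} for \eqref{eq:norm}. Section~\ref{sec:comp} gives an expression for
$X$ without a limit, and Section~\ref{sec:cont} treats continuous time. The
complete proof of the main theorem consists of the proofs of
Lemma~\ref{lem:line} and Theorem~\ref{thm:main}.

\emph{Notation:} We write $\rj:=\sqrt{-1}$, and $M^T$ and $M^*$ for the transpose
and the conjugate transpose of $M$. From now on $[a,b]$ is the closed interval
with end points $a$ and $b$, in either order, and integrals are oriented. A number
$\lambda\in\mathbb{C}$ is an eigenvalue of the pencil $(A,E)$ if $\lambda E-A$ is
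singular. The pencil is regular if some combination $\alpha E+\beta A$ is
invertible. For a square matrix $M$ with no eigenvalue in $(-\infty,0]$, the
\emph{principal logarithm} $\log M$ is the unique matrix $L$ such that $\e^L=M$
and $|\imag\lambda|<\pi$ for every eigenvalue $\lambda$ of $L$
\cite[Theorem 1.31]{higham}. Uniqueness gives $\log(M^T)=(\log M)^T$. Nothing
else about the matrix logarithm is assumed.

\section{Straight line case}\label{sec:line}

The following lemma is Richter's integral representation of the logarithm
\cite{richter}, \cite[Theorem 11.1]{higham}, after an affine change of variable.
A proof by a standard argument is included to keep the paper self-contained.

\begin{lemma}\label{lem:line}
Let $P_0,P_1\in\mathbb{C}^{n\times n}$ and $t_1,t_2\in\mathbb{R}$. If
$P(t):=P_0+tP_1$ is invertible for all $t\in[t_1,t_2]$, then
$P(t_2)P(t_1)^{-1}$ has no eigenvalue in $(-\infty,0]$ and
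\begin{align*}
\int_{t_1}^{t_2}P'(t)P(t)^{-1}\,dt=\log\left(P(t_2)P(t_1)^{-1}\right).
\end{align*}
\end{lemma}

\begin{proof}
Put $N:=P_1P(t_1)^{-1}$ and
\begin{align*}
M(t):=P(t)P(t_1)^{-1}=I+(t-t_1)N,\qquad L(t):=\int_{t_1}^{t}NM(s)^{-1}\,ds .
\end{align*}
The integral in the lemma is $L(t_2)$. The matrices $NM(s)^{-1}$ commute with one
another, so $L$ commutes with $L'$ and $(\e^{-L}M)'=\e^{-L}(N-L'M)=0$. Since
$\e^{-L}M=I$ at $t_1$, we get $\e^{L(t_2)}=M(t_2)$.

In a basis where $N$ is upper triangular, so are $M(t)$ and $L(t)$. A diagonal
entry $m(t)$ of $M(t)$ runs along a line segment that starts at $1$ and avoids
$0$. Such a segment avoids all of $(-\infty,0]$. Hence the corresponding diagonal
entry $\int_{t_1}^{t_2}m'(t)/m(t)\,dt$ of $L(t_2)$ is the scalar principal
logarithm of $m(t_2)$, whose imaginary part lies in $(-\pi,\pi)$. Therefore
$L(t_2)=\log M(t_2)$.
\end{proof}

\section{General case}\label{sec:gen}

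Two obstacles to evaluating \eqref{eq:X} are pointed out in \cite{shek}. The
integrand depends on two matrices, which need not commute or be invertible, and
the branch of the logarithm must be correct for eigenvalues on both sides of the
unit circle. Lemma~\ref{lem:line} removes both, since it allows arbitrary $P_0$
and $P_1$ and always returns the principal branch.

Part (ii) of the next theorem is \cite[Theorem 3.1]{shek}, with complex matrices
allowed as well as real ones. Part (i) is the identity behind it.

\begin{theorem}\label{thm:main}
Let $A,E\in\mathbb{C}^{n\times n}$ and $\theta_1,\theta_2\in(-\pi,\pi)$. Suppose
that $\ejth$ is not an eigenvalue of $(A,E)$ for any
$\theta\in[\theta_1,\theta_2]$. Let $X$ be the integral \eqref{eq:X}, and put
\begin{align*}
\Gamma(\theta):=(E+A)\tan(\theta/2)-\rj(E-A),\qquad
\eta:=\log\frac{\tan(\theta_2/2)-\rj}{\tan(\theta_1/2)-\rj}.
\end{align*}
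\begin{enumerate}
\item[(i)] The number $\eta$ and the inverses and principal logarithms below
exist, and
\begin{subequations}\label{eq:exact}
\begin{align}
\rj AX&=-\eta I+\log\left(\Gamma(\theta_2)\Gamma(\theta_1)^{-1}\right),
\label{eq:left}\\
\rj XA&=-\eta I+\log\left(\Gamma(\theta_1)^{-1}\Gamma(\theta_2)\right).
\label{eq:right}
\end{align}
\end{subequations}
\item[(ii)] Let $\alpha,\beta\in\mathbb{C}$ be such that $\alpha E+\beta A$ is
invertible. For $\eps\in\mathbb{C}$ put $A_\eps:=A+\alpha\eps I$ and
$E_\eps:=E-\beta\eps I$, and let $\Gamma(\theta,\eps)$ be $\Gamma(\theta)$ formed
with $(A_\eps,E_\eps)$ in place of $(A,E)$. Then
\begin{subequations}\label{eq:main}
\begin{align}
X&=\lim_{\eps\to0}\frac{1}{\rj}A_\eps^{-1}\left(-\eta I+
\log\left(\Gamma(\theta_2,\eps)\Gamma(\theta_1,\eps)^{-1}\right)\right)\\
&=\lim_{\eps\to0}\frac{1}{\rj}\left(-\eta I+
\log\left(\Gamma(\theta_1,\eps)^{-1}\Gamma(\theta_2,\eps)\right)\right)A_\eps^{-1},
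\end{align}
\end{subequations}
where both expressions are defined for all sufficiently small $\eps\neq0$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Put $t:=\tan(\theta/2)$, so that $\emjth=-(t+\rj)/(t-\rj)$. Then
\begin{align}\label{eq:factor}
\Gamma(\theta)=(t-\rj)E+(t+\rj)A=(t-\rj)F(\theta),\qquad
F(\theta):=E-\emjth A .
\end{align}
On $[\theta_1,\theta_2]$ we have $F^{-1}=\ejth K(\ejth)$ and $F'=\rj\emjth A$,
where primes denote $d/d\theta$. So $\Gamma$ is invertible there, and the product
rule gives
\begin{align}\label{eq:key}
\Gamma'\,\Gamma^{-1}=\frac{t'}{t-\rj}\,I+\rj AK(\ejth).
\end{align}
Integrate \eqref{eq:key} from $\theta_1$ to $\theta_2$. Both $\Gamma$ and the
scalar $t-\rj$ are affine functions of $t$. Hence, with $t$ as the variable of
integration, Lemma~\ref{lem:line} evaluates the first two terms:
\begin{align*}
\log\left(\Gamma(\theta_2)\Gamma(\theta_1)^{-1}\right)=\eta I+\rj AX .
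\end{align*}
This is \eqref{eq:left}. Applying it to $(A^T,E^T)$ and transposing gives
\eqref{eq:right}.

(ii) The interval $[\theta_1,\theta_2]$ is compact. So for small $\eps$ the
matrix $\ejth E_\eps-A_\eps$ is invertible on the whole interval, and its inverse
tends uniformly to $K(\ejth)$ as $\eps\to0$. The integral $X_\eps$ of this
inverse therefore tends to $X$. Also, $A_\eps$ is invertible for small
$\eps\neq0$, because the polynomial $\eps\mapsto\det(A+\alpha\eps I)$ is not
identically zero: it has degree $n$ if $\alpha\neq0$, and $\beta A$ is invertible
if $\alpha=0$. By part (i) for $(A_\eps,E_\eps)$, both expressions under the
limits in \eqref{eq:main} are equal to $X_\eps$.
\end{proof}

Since complex matrices are allowed, the arc can be rotated. This covers every arc
shorter than the full circle, including the bands $[\theta_1,\pi]$ for which
\cite[Corollary 3.2]{shek} derives a separate formula by a further limit.

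\begin{corollary}\label{cor:arc}
Let $A,E\in\mathbb{C}^{n\times n}$, and let $\theta_1,\theta_2\in\mathbb{R}$ be
such that $\delta:=(\theta_2-\theta_1)/2$ satisfies $|\delta|<\pi$. Suppose that
$\ejth$ is not an eigenvalue of $(A,E)$ for any $\theta\in[\theta_1,\theta_2]$.
Then, with $X$ as in \eqref{eq:X} and $F(\theta)=E-\emjth A$, the matrix
\begin{align}\label{eq:Y}
Y:=-\rj\delta I+\log\left(\e^{\rj\delta}F(\theta_2)F(\theta_1)^{-1}\right)
\end{align}
is well defined and equals $\rj AX$.
\end{corollary}

\begin{proof}
Put $\theta_0:=(\theta_1+\theta_2)/2$, and apply \eqref{eq:left} to the pencil
$(A,\e^{\rj\theta_0}E)$ with limits of integration $-\delta$ and $\delta$. The
integral is still $X$. By \eqref{eq:factor}, the matrix $\Gamma(\theta)$ of this
pencil is $(t-\rj)\e^{\rj\theta_0}F(\theta_0+\theta)$. Since
$t-\rj=-\rj\e^{\rj\theta/2}/\cos(\theta/2)$, the ratio of the values of $t-\rj$
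at $\delta$ and at $-\delta$ is $\e^{\rj\delta}$. In particular $\eta=\rj\delta$,
and the right side of \eqref{eq:left} becomes \eqref{eq:Y}.
\end{proof}

The formula of \cite[Theorem 3.3]{shek} for the norm \eqref{eq:norm} follows
directly from \eqref{eq:right}, with no perturbation.

\begin{theorem}\label{thm:norm}
Let $G(z)=C(zI-A)^{-1}B$ with real $A$, $B$, $C$, and let
$\theta_1,\theta_2\in(-\pi,\pi)$. Suppose that $\ejth$ is not an eigenvalue of
$A$ for any $\theta\in[\theta_1,\theta_2]$. Put
\begin{align*}
A_h:=\begin{bmatrix}A&0\\C^TC&I\end{bmatrix},\quad
E_h:=\begin{bmatrix}I&0\\0&A^T\end{bmatrix},\quad
B_h:=\begin{bmatrix}B\\0\end{bmatrix},\quad
C_h:=\begin{bmatrix}0&-B^T\end{bmatrix},
\end{align*}
and $\Gamma_h(\theta):=(E_h+A_h)\tan(\theta/2)-\rj(E_h-A_h)$. Then
\begin{align*}
\int_{\theta_1}^{\theta_2}G(\ejth)^*G(\ejth)\dth
=\frac{1}{\rj}C_h\log\left(\Gamma_h(\theta_1)^{-1}\Gamma_h(\theta_2)\right)B_h .
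\end{align*}
\end{theorem}

\begin{proof}
Let $z=\ejth$ with $\theta\in[\theta_1,\theta_2]$, and put $R:=(zI-A)^{-1}$. The
matrix $zE_h-A_h$ is block lower triangular with diagonal blocks $zI-A$ and
$zA^T-I=-z(zI-A)^*$. So it has an inverse $K_h$, and the lower left block of
$K_h$ is $-z^{-1}R^*C^TCR$. Using $E_hB_h=B_h$, $zK_hE_h=I+K_hA_h$ and
$C_hB_h=0$, we obtain
\begin{align*}
G(z)^*G(z)=zC_hK_hB_h=C_h(zK_hE_h)B_h=C_hK_hA_hB_h .
\end{align*}
Now integrate and apply \eqref{eq:right} to $(A_h,E_h)$. The term $\eta C_hB_h$
vanishes.
\end{proof}

\section{Computation}\label{sec:comp}

If $A$ is singular, \eqref{eq:exact} cannot be solved for $X$ by inverting $A$.
As in \cite[Section 4]{shek}, the limit in \eqref{eq:main} can then be avoided by
means of the entire function
\begin{align*}
\psi_1(y):=\sum_{k=0}^{\infty}\frac{y^k}{(k+1)!},\qquad y\,\psi_1(y)=\e^y-1 .
\end{align*}
The expression below has the additional feature that no $\alpha$ and $\beta$ need
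to be chosen.

\begin{theorem}\label{thm:psi}
Under the assumptions of Corollary~\ref{cor:arc}, and with $Y$ as in
\eqref{eq:Y}, the matrix $\psi_1(Y)$ is invertible and
\begin{align}\label{eq:psi}
X=\frac{1-\e^{-\rj(\theta_2-\theta_1)}}{\rj}\,K(\e^{\rj\theta_1})\,\psi_1(Y)^{-1}.
\end{align}
\end{theorem}

\begin{proof}
The zeros of $\psi_1$ are the nonzero integer multiples of $2\pi\rj$. Every
eigenvalue $y$ of $Y$ satisfies $|\imag y|<\pi+|\delta|<2\pi$, so $\psi_1(Y)$ is
invertible. Since $Y=\rj AX$ and $\e^Y=F(\theta_2)F(\theta_1)^{-1}$,
\begin{align*}
\rj AX\,\psi_1(\rj AX)=\e^Y-I=\left(F(\theta_2)-F(\theta_1)\right)F(\theta_1)^{-1}
=(1-\e^{-2\rj\delta})AK(\e^{\rj\theta_1}).
\end{align*}
For invertible $A$ this gives
$\rj X\psi_1(\rj AX)=(1-\e^{-2\rj\delta})K(\e^{\rj\theta_1})$. Both sides of the
last identity depend continuously on $A$, as in the proof of
Theorem~\ref{thm:main}(ii). Replacing $A$ by $A+\eps I$ and letting $\eps\to0$
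extends it to singular $A$, and \eqref{eq:psi} follows.
\end{proof}

To recover the expression in \cite[Theorem 4.1]{shek}, put
$w_i:=\e^{-\rj\theta_i}$ and note that
$w_1F(\theta_2)-w_2F(\theta_1)=(w_1-w_2)E$. Multiplying \eqref{eq:psi} on the
left by $\rj E$ therefore gives $\rj EX=(w_1\e^Y-w_2I)\psi_1(Y)^{-1}$, and so
\begin{align*}
\rj(\alpha E+\beta A)X=\alpha(w_1\e^Y-w_2I)\psi_1(Y)^{-1}+\beta Y .
\end{align*}

\section{A note on continuous time}\label{sec:cont}

In continuous time the path of integration is already a straight line, so no
substitution is needed. The following result evaluates the integral considered in
\cite[Theorem 5.1]{shek}.

\begin{theorem}
Let $A,E\in\mathbb{C}^{n\times n}$ and $\omega_1,\omega_2\in\mathbb{R}$. Suppose
that $\rj\omega$ is not an eigenvalue of $(A,E)$ for any
$\omega\in[\omega_1,\omega_2]$. Put
$\tilde X:=\int_{\omega_1}^{\omega_2}K(\rj\omega)\,d\omega$ and
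$\Omega(\omega):=\omega E+\rj A$. Then
$\tilde Y:=\log\left(\Omega(\omega_2)\Omega(\omega_1)^{-1}\right)$ exists,
$\psi_1(\tilde Y)$ is invertible, and
\begin{align*}
\rj E\tilde X=\tilde Y,\qquad
\tilde X=(\omega_2-\omega_1)\,K(\rj\omega_1)\,\psi_1(\tilde Y)^{-1}.
\end{align*}
\end{theorem}

\begin{proof}
Since $\Omega(\omega)^{-1}=\rj K(\rj\omega)$, the first identity is
Lemma~\ref{lem:line} for $P=\Omega$. The eigenvalues of $\tilde Y$ have imaginary
parts in $(-\pi,\pi)$, so $\psi_1(\tilde Y)$ is invertible. Moreover,
\begin{align*}
\rj E\tilde X\,\psi_1(\rj E\tilde X)=\e^{\tilde Y}-I
=\rj(\omega_2-\omega_1)EK(\rj\omega_1).
\end{align*}
If $E$ is invertible, cancel $\rj E$. The resulting identity extends to singular
$E$ on replacing $E$ by $E+\eps I$ and letting $\eps\to0$.
\end{proof}

\section{Conclusions}

On a band in $(-\pi,\pi)$ whose arc contains no eigenvalue of the pencil,
Shekhawat's formula is the integral of the product rule \eqref{eq:key}. The
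principal branch is the correct one because a line segment that starts at $1$
cannot reach the negative real axis without passing through $0$. The limit in the
formula serves only to cancel the factor $A$ in the exact identities
\eqref{eq:exact}. These identities also give the frequency truncated norm and the
expression \eqref{eq:psi}, which contains no limit.

\end{document}
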